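\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,booktabs,braket}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\ketbra}[2]{|#1\rangle\langle#2|}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\Exp}{\mathbb{E}}
\DeclareMathOperator{\tr}{Tr}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{A Coupon Collector Bound for Every Family of Pure States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many copies of a pure state are needed to identify it within a known finite family. We show that if the inner products between different members of the family take the distinct values $\lambda_1,\dots,\lambda_s$, then $O\bigl(\sum_i 1/(1-|\lambda_i|)\bigr)$ copies suffice. Each value is counted once, no symmetry is assumed, and neither the number of states nor the dimension enters. No bound of this kind holds for classical samples. The bound is tight for every family with nonnegative inner products that comes from a $Q$-polynomial association scheme. The quantum coupon collector theorem is the case of the Johnson scheme.

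We also give bounds that are free of the size and the dimension when the learner can reflect through the state. For real inner products, ordered by decreasing modulus, $O(s)$ copies and $O\bigl(\sum_i\sqrt{i/(1-|\lambda_i|)}\bigr)$ reflections suffice. Finally, we deduce upper bounds on the quantum query complexity of an arbitrary partial function that depend only on which relative Hamming distances occur between inputs with different values.
\end{abstract}

\section{Introduction}

Many problems in quantum learning have the following form. We know a finite family of unit vectors $\{\ket{\psi_x}:x\in X\}$, we receive copies of one of them, and we have to find out which one it is. If all overlaps have modulus at most $1-\mu$, then $O(\mu^{-1}\log|X|)$ copies suffice~\cite{HW12}. This is the same union bound that one has for classical samples. The interesting families are those where a quantum learner does much better, and so far these have mostly been treated one at a time, using their algebraic structure.

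As a warm-up, consider the uniform superpositions $\ket{S}$ over the $k$-element sets $S\subseteq[n]$, and let $m=\min\{k,n-k\}$. Learning $S$ from random elements is the coupon collector problem, which takes $\Theta(k\log k)$ samples. Arunachalam, Belovs, Childs, Kothari, Rosmanis, and de Wolf~\cite{ABC20} proved that the number of copies of $\ket{S}$ needed is $\Theta(k\log(m+1))$. They also showed that the cost drops to $\Theta(\sqrt{km})$ if one can reflect through $\ket{S}$. The leading constant in the first bound was found later~\cite{HNS24,NS24}. Now, two different subset states have inner product $\lambda_i=1-i/k$ for some $i\in[m]$, and
\[
\sum_{i=1}^m\frac{1}{1-\lambda_i}=\Theta(k\log(m+1)),
\qquad
\sum_{i=1}^m\frac{1}{\sqrt{1-\lambda_i}}=\Theta(\sqrt{km}).
\]
So both answers can be read off from the list of inner products, without knowing how often each one occurs. The goal of this paper is to show that this reflects a general fact about pure states.

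We allow a more general task than identification. Given a nonconstant function $f$ on $X$, the learner must output $f(x)$. Unless stated otherwise, it must succeed with probability at least $2/3$ for every~$x$. Let
\[
\Lambda=\bigl\{\braket{\psi_x|\psi_y}: f(x)\neq f(y)\bigr\}=\{\lambda_1,\dots,\lambda_s\},
\qquad 1>|\lambda_1|\geq\dots\geq|\lambda_s|,
\]
be the \emph{set} of relevant inner products. (If $|\lambda_1|=1$, no number of copies suffices.) The set $\Lambda$ depends on the global phases of the vectors, which may be chosen to our advantage. Throughout we write
\[
\mu_i=1-|\lambda_i|\qquad\text{and}\qquad H=\sum_{i=1}^s\frac{1}{\mu_i}.
\]

Our main result is that \emph{$O(H)$ copies always suffice}. In particular, a family with $s$ distinct inner products, all of modulus at most $0.99$, can be learned from $O(s)$ copies. On $n$ qubits such a family can have $2^{\Omega(sn)}$ members, so the union bound can be larger by a factor of~$n$. The same theorem gives the optimal sample complexity of the quantum coupon collector, of learning parities~\cite{BV97}, and of learning stabilizer states~\cite{Mon17}, and it applies equally to families with no algebraic structure.

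We prove a matching lower bound for all \emph{$Q$-polynomial families}, a class that includes uniform superpositions over subsets, over subspaces, and over graphs of functions. For these the analogy with coupon collection is exact. The best zero-error learner succeeds with $t$ copies with the same probability that a classical collector finishes by time $t$, if it collects $s$ coupons in turn and the $i$th arrives with probability $\mu_i$ per step.

We then consider reflections. If $\Lambda$ is real, we show that $O(s)$ copies and $O(\sum_i\sqrt{i/\mu_i})$ reflections suffice. For bounded $s$ this is $O(1/\sqrt{\mu_1})$, which is already the cost of distinguishing the closest pair. For large $s$ we do not know whether the factor $\sqrt{i}$ is needed. We remove it for families with a transitive symmetry group, when the learner has a unitary that prepares the state and the sum runs over orbits of pairs. That bound is tight for subset states.

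Table~\ref{tab:main} collects these results. The first row is proved in Sections~\ref{sec:upper} and~\ref{sec:lower} and the second in Section~\ref{sec:reflections}. Section~\ref{sec:applications} gives applications. We count only copies and queries, and make no claim about the number of gates.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{7em}p{13.5em}p{16em}}
\toprule
& No symmetry assumed & Symmetric families\\
\midrule
Copies: & $O\bigl(\sum_i 1/\mu_i\bigr)$ \newline Theorem~\ref{thm:upper}
& $\Theta\bigl(\sum_i 1/\mu_i\bigr)$ if $Q$-polynomial \newline Theorems~\ref{thm:upper} and~\ref{thm:lower}\\[1ex]
Copies and \newline reflections: & $O\bigl(\sum_i\sqrt{i/\mu_i}\bigr)$ for real $\Lambda$ \newline Theorem~\ref{thm:refl}
& $O\bigl(\sum_{\text{orbits}}1/\|\psi_x-\psi_y\|\bigr)$ if transitive, \newline with state preparation; Theorem~\ref{thm:transitive}\\
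\bottomrule
\end{tabular}
\caption{The cost of learning when the distinct inner products have moduli $1-\mu_1\geq\dots\geq 1-\mu_s$}
\label{tab:main}
\end{table}

The closest earlier general result we know is due to Montanaro~\cite{Mon19}. For overlaps bounded away from~1, it bounds the number of copies by roughly the spectral norm of the Gram matrix. As noted there, this is weak when all inner products are equal, which is our case $s=1$. The number of distinct inner products is a familiar parameter in combinatorics. A polynomial of degree $s$ that vanishes on them bounds the size of a spherical code~\cite{DGS77} and proves the Burnside--Brauer theorem on tensor powers of a representation~\cite{Bra64}. Those arguments give linear independence, which says little about success probabilities. We use a vanishing polynomial of larger degree that is almost a monomial, and combine it with the $\gamma_2$ criterion of~\cite{ABC20}. Bounding functions of an operator by interpolants with small coefficient sum goes back to Nikolski~\cite{Nik06}, and was applied to Markov chains by Szehr, Reeb, and Wolf~\cite{SRW15}. Other borrowed ideas are credited where they are used.

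\section{Upper bound on quantum samples}\label{sec:upper}

Let $G(x,y)=\braket{\psi_x|\psi_y}$ be the Gram matrix. Let $F(x,y)$ be $1$ if $f(x)\neq f(y)$, and $0$ otherwise. We write $\circ$ for the entrywise product and $J$ for the all-1 matrix, so $t$ copies have Gram matrix $G^{\circ t}$, with $G^{\circ0}=J$.

The $\gamma_2$-norm of a matrix is $\gamma_2(A)=\max\{\|A\circ\Gamma\|:\|\Gamma\|\leq1\}$, where $\|\cdot\|$ is the spectral norm. By duality, the trace norm gives the same value. The $\gamma_2$-norm is submultiplicative under~$\circ$, and it equals~1 on Gram matrices of unit vectors. Since $J-F$ is such a matrix, $\gamma_2(F)\leq2$. We use the following criterion.

\begin{proposition}[{\cite[Section~3.4]{ABC20}}]\label{prop:gamma}
There is a measurement on $t$ copies that finds $f(x)$ with error probability at most $\gamma_2(F\circ G^{\circ t})$ for every $x$. Conversely, if some measurement on $t$ copies has error probability at most $\eps$ for every $x$, then $\gamma_2(F\circ G^{\circ t})\leq4\sqrt{\eps}$.
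\end{proposition}

For a polynomial $q$, let $\|q\|_1$ be the sum of the moduli of its coefficients; this norm is submultiplicative. Let $q[G]$ be the matrix obtained by applying $q$ to each entry of $G$. Then $\gamma_2(q[G])\leq\|q\|_1$. If $p$ vanishes on $\Lambda$ then $F\circ p[G]=0$, and hence
\begin{equation}\label{eq:transfer}
\gamma_2(F\circ q[G])\leq 2\|q-p\|_1\qquad\text{for every polynomial $p$ that vanishes on $\Lambda$}.
\end{equation}
So we want a vanishing polynomial that is close to a single monomial. It is important that the next lemma does not depend on how close the points of $\Lambda$ are to each other.

\begin{lemma}\label{lem:monomial}
Let $\Lambda$ be any finite nonempty subset of the open unit disc, with $H$ and $\mu_1$ as above, and let $0<\eps<1$. There are an integer $T=O(H+\mu_1^{-1}\log(1/\eps))$ and a polynomial $p$ vanishing on $\Lambda$ such that $\|p-z^T\|_1\leq\eps$.
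\end{lemma}

\begin{proof}
For $j\geq0$, let $\Lambda_j=\{\lambda\in\Lambda: 2^{-j-1}<1-|\lambda|\leq2^{-j}\}$ and $s_j=|\Lambda_j|$. Let $L$ be the largest $j$ with $s_j>0$. Fix a $j$ with $s_j>0$, and put
\[
a=2^{j+2},\qquad b=3s_j+(L-j)+\lceil\log_2(1/\eps)\rceil+2 .
\]
Let $w_1,\dots,w_n$ be the distinct values of $\lambda^a$ for $\lambda\in\Lambda_j$. Then $n\leq s_j$ and $|w_i|\leq e^{-2}<1/4$. By Newton's formula, the polynomial of degree less than $n$ that agrees with $w^b$ at these points is
\[
r(w)=\sum_{l=0}^{n-1}h_{b-l}(w_1,\dots,w_{l+1})\prod_{i=1}^{l}(w-w_i).
\]
Here $h_{b-l}$ is the sum of all $\binom{b}{l}$ monomials of degree $b-l$ in $l+1$ variables. Therefore
\[
\|r\|_1\leq\sum_{l=0}^{n-1}\binom{b}{l}4^{l-b}\Bigl(\frac54\Bigr)^{l}\leq 5^n2^{-b}\leq\eps\,2^{j-L-2}=:\eps_j .
\]
The polynomial $p_j(z)=z^{ab}-r(z^a)$ vanishes on $\Lambda_j$ and is within $\eps_j$ of $z^{T_j}$, where $T_j=ab$.

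Let $p=\prod_jp_j$ and $T=\sum_jT_j$, over all $j$ with $s_j>0$. Then $p$ vanishes on $\Lambda$. Since $\sum_j\eps_j\leq\eps/2$, expanding the product gives
\[
\|p-z^T\|_1\leq\prod_j(1+\eps_j)-1\leq e^{\eps/2}-1\leq\eps .
\]
Finally, $T\leq12\sum_j2^js_j+O\bigl(2^L(1+\log(1/\eps))\bigr)$, where $\sum_j2^js_j\leq H$ and $2^L\leq1/\mu_1\leq H$.
\end{proof}

\begin{theorem}[Upper bound for every family]\label{thm:upper}
For every finite family of pure states and every function $f$ as above, one can find $f(x)$ with error probability at most $\eps$ from
\[
O\biggl(\sum_{i=1}^s\frac{1}{1-|\lambda_i|}+\frac{\log(1/\eps)}{1-|\lambda_1|}\biggr)
\]
copies of $\ket{\psi_x}$. The implied constant is absolute.
\end{theorem}

\begin{proof}
Take $p$ and $T$ from Lemma~\ref{lem:monomial} with error $\eps/2$. Eq.~\eqref{eq:transfer} with $q=z^T$ gives $\gamma_2(F\circ G^{\circ T})\leq\eps$. Now apply Proposition~\ref{prop:gamma}.
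\end{proof}

\section{Lower bound on quantum samples}\label{sec:lower}

In this section $f(x)=x$. We define $Q$-polynomial families (Section~\ref{ssec:qpoly}), find their optimal zero-error success probability (Section~\ref{ssec:zero}), and deduce that Theorem~\ref{thm:upper} is tight for each of them (Section~\ref{ssec:lower}).

\subsection{\texorpdfstring{$Q$}{Q}-polynomial families}\label{ssec:qpoly}

We recall some standard notions~\cite{BI84}. A symmetric association scheme with $s$ classes on an $N$-element set $X$ is a list of nonzero symmetric 0/1 matrices $A_0=\Id,A_1,\dots,A_s$ that sum to $J$ and span a matrix algebra. This algebra has a second basis of mutually orthogonal projectors $E_0=J/N,E_1,\dots,E_s$, which sum to $\Id$. Let $m_j=\tr E_j$. The scheme is \emph{$Q$-polynomial} if each $E_1\circ E_j$ is a linear combination of $E_{j-1},E_j,E_{j+1}$, in which $E_{j-1}$ and $E_{j+1}$ have nonzero coefficients whenever they exist.

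\begin{definition}
A family of states is \emph{$Q$-polynomial} if its Gram matrix has nonnegative entries and equals $\alpha J+(1-\alpha)\frac{N}{m_1}E_1$ for some $Q$-polynomial scheme and some $0\leq\alpha<1$.
\end{definition}

The Johnson scheme gives the subset states. The Hamming scheme gives the states $\frac{1}{\sqrt n}\sum_i\ket{i,x_i}$ for $x\in[q]^n$. The Grassmann scheme gives the uniform superpositions over the $k$-dimensional subspaces of~$\mathbb{F}_q^n$.

As was done for the Johnson scheme in~\cite{ABC20}, we view each additional copy as one step of a random walk on the eigenspaces. Let $\rho_j=E_j/m_j$ and $\pi_j=m_j/N$, and define a matrix $P$ by
\[
G\circ\rho_j=\sum_{l=0}^s P(j,l)\rho_l .
\]
The left side is a density matrix, so $P$ is stochastic. It is tridiagonal, with positive entries next to the diagonal. The quantity $m_jP(j,l)=\tr[E_l(G\circ E_j)]$ is symmetric in $j$ and $l$, so $P$ is reversible with stationary distribution~$\pi$.

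Such a matrix has $s+1$ distinct eigenvalues. The map $M\mapsto G\circ M$ has eigenvectors $A_0,\dots,A_s$, so these eigenvalues are the entries of $G$. Hence $\Lambda$ has exactly $s$ elements, and the spectrum of $P$ is $\{1\}\cup\Lambda$. Since $G^{\circ t}=N\,G^{\circ t}\circ\rho_0$, we also have
\begin{equation}\label{eq:spectrum}
G^{\circ t}=\sum_{j=0}^s\frac{P^t(0,j)}{\pi_j}E_j .
\end{equation}

\subsection{Learning with zero error}\label{ssec:zero}

A zero-error learner may give up, but may never output a wrong answer. Let $W=W_1+\dots+W_s$, where the $W_i$ are independent geometric random variables on $\{1,2,\dots\}$ with success probabilities $\mu_i$. Note that $\Exp[W]=H$.

\begin{theorem}[Exact zero-error success probability]\label{thm:zero}
For a $Q$-polynomial family, the best worst-case success probability of a zero-error learner with $t$ copies is $P^t(0,s)/\pi_s=\Pr[W\leq t]$.
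\end{theorem}

\begin{proof}
Zero-error identification with success probability $p$ on every state is possible if and only if the Gram matrix is at least $p\,\Id$~\cite{DG98}. By Eq.~\eqref{eq:spectrum}, the optimum is $\min_jP^t(0,j)/\pi_j$. This minimum was computed for birth-and-death chains by Diaconis and Fill~\cite{DF90}; we include the short argument.

Let $b_j=P(j,j+1)$ and $c_j=P(j,j-1)$. The matrix $P$ is diagonally similar to a positive semidefinite matrix, so its $2\times2$ principal minors are nonnegative. Thus $b_jc_{j+1}\leq(1-b_j)(1-c_{j+1})$, which means $b_j+c_{j+1}\leq1$. The identity
\[
(Pu)_j-(Pu)_{j+1}=c_j(u_{j-1}-u_j)+(1-b_j-c_{j+1})(u_j-u_{j+1})+b_{j+1}(u_{j+1}-u_{j+2})
\]
then shows that $P$ maps nonincreasing vectors to nonincreasing vectors. Hence $P^t(0,j)/\pi_j=P^t(j,0)/\pi_0$ is smallest at $j=s$.

As a function of $t$, the quantity $P^t(0,s)/\pi_s$ has the form $1+\sum_{i=1}^sa_i\lambda_i^t$, where $0^0=1$, and it vanishes for $t=0,\dots,s-1$. Both properties also hold for $\Pr[W\leq t]$. Indeed, $W$ is the absorption time of a chain that passes through $s$ states with the distinct holding probabilities $\lambda_1,\dots,\lambda_s$. The $s$ vanishing conditions form a Vandermonde system for the $a_i$, so the two functions are equal.
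\end{proof}

For subset states, $\mu_i=i/k$. So the zero-error quantum coupon collector succeeds exactly as often as $t$ uniform samples from a $k$-element set contain $m=\min\{k,n-k\}$ prescribed elements.

\subsection{Lower bound}\label{ssec:lower}

\begin{theorem}[Lower bound for $Q$-polynomial families]\label{thm:lower}
Identifying a member of a $Q$-polynomial family with error probability at most $1/64$ requires at least $H/8$ copies. Hence the bounded-error sample complexity of every such family is $\Theta(H)$.
\end{theorem}

\begin{proof}
Suppose $t$ copies suffice. Proposition~\ref{prop:gamma} gives $\gamma_2(G^{\circ t}-\Id)\leq1/2$. Each $\rho_j$ has constant diagonal, so $\Id\circ\rho_j=\sum_l\pi_l\rho_l$. Therefore, for every $j$,
\[
\sum_l|P^t(j,l)-\pi_l|=\|(G^{\circ t}-\Id)\circ\rho_j\|_{\mathrm{tr}}\leq\frac12 .
\]
Following Aldous and Diaconis~\cite{AD87}, we use reversibility and the Cauchy--Schwarz inequality to get
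\[
\frac{P^{2t}(0,s)}{\pi_s}=\sum_l\frac{P^t(0,l)P^t(s,l)}{\pi_l}\geq\Bigl(\sum_l\min\{P^t(0,l),P^t(s,l)\}\Bigr)^2\geq\frac14 .
\]
By Theorem~\ref{thm:zero}, $\Pr[W\leq2t]\geq1/4$. A collector that already holds some coupons can only finish sooner, so each block of $2t$ steps completes the collection with conditional probability at least $1/4$. Hence $H=\Exp[W]\leq8t$.

A constant number of repetitions reduces the error from $1/3$ to $1/64$, and Theorem~\ref{thm:upper} gives the matching upper bound.
\end{proof}

Subspace states have $\lambda_i=q^{-i}$ for $i\leq s=\min\{k,n-k\}$, so they need $\Theta(s)$ copies. Replacing each $\ket{\psi_x}$ by $\sqrt{1-\eta}\ket{\perp}+\sqrt{\eta}\ket{\psi_x}$, where $\ket{\perp}$ is a new basis state, gives a $Q$-polynomial family that needs $\Theta(s/\eta)$ copies. So the simpler upper bound $O(s/\mu_1)$ is also optimal, for every $s$ and every order of magnitude of~$\mu_1$.

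\section{Learning from quantum samples and reflections}\label{sec:reflections}

Now the learner may also apply the controlled reflection $R_x=2\ketbra{\psi_x}{\psi_x}-\Id$. Our algorithms come from the adversary bound for state conversion. For an $X\times X$ matrix $\Gamma$, let $\Gamma\circ\Delta$ be the block matrix whose $(x,y)$ block is $\Gamma(x,y)\bigl(\ketbra{\psi_x}{\psi_x}-\ketbra{\psi_y}{\psi_y}\bigr)$. We state the bound in its dual form, for the oracles $R_x$.

\begin{theorem}[State conversion~\cite{Bel15,BY23}, extending~\cite{LMR11}]\label{thm:conversion}
Let $\ket{\xi_x}$ and $\ket{\zeta_x}$ be unit vectors, and let $M(x,y)=\braket{\xi_x|\xi_y}-\braket{\zeta_x|\zeta_y}$. Suppose that $\|\Gamma\circ M\|\leq A\|\Gamma\circ\Delta\|$ for all $\Gamma$. Then there is an algorithm that, for every $x$, uses $O(1+A)$ controlled applications of $R_x$ and maps $\ket{\xi_x}$ to within distance $1/10$ of $\ket{\zeta_x}$.
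\end{theorem}

\subsection{The adversary constraint as a variance}

Call a matrix $\Gamma$ a \emph{witness} if it is Hermitian, $\|\Gamma\circ\Delta\|\leq1$, and $Z\Gamma Z=-\Gamma$ for some diagonal $\pm1$ matrix $Z$ whose entry $Z(x,x)$ depends only on $f(x)$. Any matrix that anticommutes with such a $Z$ vanishes wherever $F$ does.

\begin{lemma}\label{lem:witness}
If $\|\Gamma\circ G^{\circ t}\|\leq A$ for every witness $\Gamma$, then $f(x)$ can be found using $t$ copies and $O(1+A)$ reflections.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:conversion} to $\ket{\xi_x}=\ket{\psi_x}^{\otimes t}\ket{0}$ and $\ket{\zeta_x}=\ket{\psi_x}^{\otimes t}\ket{f(x)}$, so that $M=F\circ G^{\circ t}$. Let $\|\Gamma\circ\Delta\|\leq1$. Choose $Z$ by giving each value of $f$ an independent random sign, and let $\Gamma_Z=(\Gamma-Z\Gamma Z)/2$. Then $\Gamma\circ F=2\,\Exp[\Gamma_Z]$ and $\|\Gamma_Z\circ\Delta\|\leq1$. Since $(\Gamma_Z\circ\Delta)^*=-\Gamma_Z^*\circ\Delta$, both $(\Gamma_Z+\Gamma_Z^*)/2$ and $(\Gamma_Z-\Gamma_Z^*)/(2i)$ are witnesses. Hence $\|\Gamma\circ M\|\leq4A$.
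\end{proof}

Let $V_t$ be the isometry $\ket{x}\mapsto\ket{x}\ket{\psi_x}^{\otimes t}$, and write $V=V_1$. When an $X\times X$ matrix stands to the left of $V_t$, it acts on the first register. Define $\Phi(\Gamma)=\Gamma\circ G$, so that $\Phi^t(\Gamma)=V_t^*\Gamma V_t$. The map $\Phi$ does not increase the spectral norm. The next lemma says that the adversary constraint bounds the variance created by one copy, and that these variances add.

\begin{lemma}\label{lem:variance}
For Hermitian $\Gamma$ we have $\|\Gamma\circ\Delta\|^2=\|\Phi(\Gamma^2)-\Phi(\Gamma)^2\|$, and
\[
\|\Gamma V_t-V_t\Phi^t(\Gamma)\|\leq\sqrt{t}\,\|\Gamma\circ\Delta\|\qquad\text{for all }t.
\]
\end{lemma}

\begin{proof}
Let $B_t=\Gamma V_t-V_t\Phi^t(\Gamma)=(\Id-V_tV_t^*)\Gamma V_t$. Then $B_t^*B_t=\Phi^t(\Gamma^2)-\Phi^t(\Gamma)^2$. The matrix $\Gamma\circ\Delta$ is the commutator of the projector $VV^*$ with $\Gamma\otimes\Id$, so its norm is $\|B_1\|$. This proves the first claim.

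Put $\Gamma_j=\Phi^j(\Gamma)$. Multiplying the blocks of a matrix by the entries of $G$ is a compression by an isometry, so $\|\Gamma_j\circ\Delta\|\leq\|\Gamma\circ\Delta\|$. The second claim now follows from the first and the telescoping sum
\[
B_t^*B_t=\sum_{j=0}^{t-1}\Phi^{t-1-j}\bigl(\Phi(\Gamma_j^2)-\Phi(\Gamma_j)^2\bigr).\qedhere
\]
\end{proof}

Fix a witness $\Gamma$ and let $\nu(t)=\|\Phi^t(\Gamma)\|$, which is nonincreasing in $t$. If $\nu$ drops by many standard deviations between two times, then measuring $\Gamma$ tells those times apart. We use this in the contrapositive. The argument is an operator version of Wilson's method for Markov chains~\cite{Wil04}.

\begin{lemma}\label{lem:drop}
If $t\leq t'$ and $\gamma_2\bigl(F\circ(G^{\circ t}-G^{\circ t'})\bigr)\leq1/2$, then $\nu(t)-\nu(t')\leq5\sqrt{t'}$.
\end{lemma}

\begin{proof}
Let $a=(\nu(t)+\nu(t'))/2$ and $g=(\nu(t)-\nu(t'))/2$, and assume $g>0$. Let $\Pi_+$ and $\Pi_-$ be the spectral projectors of $\Gamma$ for $[a,\infty)$ and $(-\infty,-a]$. Put $\Pi=\Pi_++\Pi_-$ and $Y=\Pi_+-\Pi_-$. Since $Y$ is an odd function of $\Gamma$, it anticommutes with $Z$, so $Y=Y\circ F$. The hypothesis therefore gives $\|\Phi^t(Y)-\Phi^{t'}(Y)\|\leq1/2$.

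At time $t'$, Lemma~\ref{lem:variance} gives
\[
a\|\Pi V_{t'}\|\leq\|\Pi\Gamma V_{t'}\|\leq\nu(t')\|\Pi V_{t'}\|+\sqrt{t'} .
\]
Hence $\|\Pi V_{t'}\|\leq\sqrt{t'}/g$, and $\|\Phi^{t'}(Y)\|\leq t'/g^2$.

At time $t$, the matrix $\Phi^t(\Gamma)$ anticommutes with $Z$, so it has a unit eigenvector $v$ with eigenvalue $+\nu(t)$. By Lemma~\ref{lem:variance}, $\|(\Gamma-\nu(t))V_tv\|\leq\sqrt t$. Hence $\|(\Id-\Pi_+)V_tv\|^2\leq t/g^2$, and $v^*\Phi^t(Y)v\geq1-2t/g^2$.

Together these bounds give $1-3t'/g^2\leq1/2$, so $2g\leq2\sqrt{6t'}\leq5\sqrt{t'}$.
\end{proof}

\subsection{Upper bound for real inner products}

To apply Lemma~\ref{lem:drop}, we must show that after enough copies, $\tau$ further copies change the Gram matrix only slightly. Lemma~\ref{lem:monomial} handles the inner products with $\mu_i$ at least of order $1/\tau$. The following discrete Bernstein-type inequality handles the others.

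\begin{lemma}\label{lem:slow}
There are absolute constants $c\in(0,1/4)$ and $C_0\in\mathbb{N}$ with the following property. For any distinct $w_1,\dots,w_n\in[1-c,1]$, there is a polynomial $q$ vanishing at these points such that $\|q-w^b(1-w)\|_1\leq1/8$, where $b=C_0n$.
\end{lemma}

\begin{proof}
For $n=0$ take $q=1-w$. Now let $n\geq1$. We start with a classical construction of Wiener. Let $\chi$ be a smooth function that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. For small $\omega>0$, define on $[-\pi,\pi]$
\[
u(\theta)=(1-e^{i\theta})\chi(\theta/\omega)=\sum_{a\in\mathbb{Z}}u_ae^{ia\theta}.
\]
By Cauchy--Schwarz and Parseval, $\sum_a|u_a|=O(\|u\|_{L^2}+\|u'\|_{L^2})=O(\sqrt\omega)$. Fix $\omega$ so that $\sum_a|u_a|\leq1/16$.

Let $\beta(w)=(2+w+w^{-1})^b/\binom{2b}{b}=\sum_{|a|\leq b}\beta_aw^a$. Then $0\leq\beta_a\leq1$, $\beta_0=1$, and $\beta_1=b/(b+1)$. Define
\[
\varphi(w)=1-\beta_1w-\sum_{|a|\leq b}u_a\beta_aw^a
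=\frac{1}{2\pi}\int_{-\pi}^{\pi}\bigl(1-e^{i\theta}-u(\theta)\bigr)\beta(we^{-i\theta})\,d\theta .
\]
The integrand vanishes for $|\theta|\leq\omega$. For $\omega\leq|\theta|\leq\pi$, the quantity $|2+we^{-i\theta}+w^{-1}e^{i\theta}|/4$ is at most $\cos^2(\omega/2)$ when $w=1$. By continuity, there are constants $c\in(0,1/4)$ and $\kappa<1$ such that it is at most $\kappa$ for all complex $w$ with $|w-1|\leq2c$. Since $\binom{2b}{b}\geq4^b/(2b+1)$, on this disc we have
\[
|\varphi(w)|\leq\eta:=3(2b+1)\kappa^b .
\]

Let $r$ be the polynomial of degree less than $n$ that agrees with $\varphi$ at $w_1,\dots,w_n$. By Cauchy's formula on the circle $|w-1|=2c$, the divided differences of $\varphi$ of order $l$ at these points have modulus at most $2\eta c^{-l}$. Newton's formula then gives $\|r\|_1\leq2\eta(2/c)^n$.

The polynomial $q=w^b(\varphi-r)$ vanishes at every $w_i$, and
\[
\|q-w^b(1-w)\|_1\leq\frac{1}{b+1}+\frac{1}{16}+6(2b+1)\kappa^b\Bigl(\frac{2}{c}\Bigr)^n .
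\]
For a large enough constant $C_0$, this is at most $1/8$ for all $n\geq1$.
\end{proof}

Define the truncated sum $H(\tau)=\sum_{i=1}^s\min\{\tau,1/\mu_i\}$.

\begin{corollary}\label{cor:step}
There is an absolute constant $C\geq1$ such that, if $\Lambda$ is real, $\tau\geq2$ is even, and $t\geq CH(\tau)$, then $\gamma_2\bigl(F\circ(G^{\circ t}-G^{\circ(t+\tau)})\bigr)\leq1/2$.
\end{corollary}

\begin{proof}
Call $\lambda_i$ slow if $\tau\mu_i\leq c$, and fast otherwise. A slow $\lambda_i$ has $\lambda_i^\tau\in[1-c,1]$ and contributes $\tau$ to $H(\tau)$. Apply Lemma~\ref{lem:slow} to these values of $\lambda_i^\tau$ to get $q$ and $b$, with $\tau b=O(H(\tau))$.

A fast $\lambda_i$ contributes at least $c/\mu_i$ to $H(\tau)$. Apply Lemma~\ref{lem:monomial} to the fast points with $\eps=1/32$ to get $p$ and $T=O(H(\tau))$. If there are no fast points, take $p=1$ and $T=0$.

For $t\geq T+\tau b$, the polynomial $z^{t-T-\tau b}p(z)q(z^\tau)$ vanishes on $\Lambda$. Its distance from $z^t(1-z^\tau)$ is at most $\frac18\cdot\frac{33}{32}+\frac{2}{32}<\frac14$. Now use Eq.~\eqref{eq:transfer}.
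\end{proof}

\begin{theorem}[Upper bound with reflections]\label{thm:refl}
If $\Lambda$ is real, then $f(x)$ can be found using $O(s)$ copies of $\ket{\psi_x}$ and
\[
O\biggl(\sum_{i=1}^s\sqrt{\frac{i}{1-|\lambda_i|}}\biggr)
\]
controlled reflections through $\ket{\psi_x}$. The implied constants are absolute.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:monomial} and Eq.~\eqref{eq:transfer}, we may increase $C$ so that $\gamma_2(F\circ G^{\circ t})\leq1/4$ for all $t\geq CH$. For $j\geq1$ let
\[
t_j=\lceil CH(2^j)\rceil\qquad\text{and}\qquad n_j=|\{i:1/\mu_i>2^j\}|,
\]
and put $n_0=s$. Let $L$ be the least $j\geq1$ with $n_j=0$, so that $H(2^L)=H$. We use $t_1=O(s)$ copies. By Lemma~\ref{lem:witness}, it suffices to bound $\nu(t_1)$ for an arbitrary witness.

Let $1\leq j<L$. We have $H(2^{j+1})-H(2^j)\leq2^jn_j\leq H(2^j)$. So, starting from $t_j$, we reach or pass $t_{j+1}$ in $O(n_j)$ steps of length $2^j$, and all times involved are $O(H(2^j))$. Applying Corollary~\ref{cor:step} and Lemma~\ref{lem:drop} to each step gives
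\[
\nu(t_j)-\nu(t_{j+1})=O\Bigl(n_j\sqrt{H(2^j)}\Bigr).
\]
By our choice of $C$, Lemma~\ref{lem:drop} also applies to the times $t_L$ and $2t_L$, and $\nu(2t_L)\leq\nu(t_L)/4$. Hence $\nu(t_L)=O(\sqrt H)$.

Since $H(2^j)\leq2\sum_{0\leq l<j}2^ln_l$, summing these estimates gives
\[
\nu(t_1)=O\Bigl(\sqrt H+\sum_{0\leq l<j}n_j\sqrt{2^ln_l}\Bigr).
\]
The first term is at most $\sum_i1/\sqrt{\mu_i}$. For the double sum, put $a_j=2^{j/2}n_j^{3/2}$. Then
\[
n_j\sqrt{2^ln_l}=2^{-(j-l)/3}a_j^{2/3}a_l^{1/3}\leq2^{-(j-l)/3}(a_j+a_l),
\]
so the double sum is $O(\sum_ja_j)$. Finally, $n_j^{3/2}\leq\frac32\sum_{i\leq n_j}\sqrt i$, and $i\leq n_j$ implies $2^j\leq1/\mu_i$. Therefore
\[
\sum_{j\geq0}a_j\leq\frac32\sum_{i=1}^s\sqrt i\sum_{j:\,2^j\leq1/\mu_i}2^{j/2}=O\Bigl(\sum_{i=1}^s\sqrt{i/\mu_i}\Bigr).\qedhere
\]
\end{proof}

\subsection{Upper bound for transitive families}

Here $f(x)=x$, the vectors $\ket{\psi_x}$ are distinct, and the inner products may be complex. Let $\ket{\perp}$ be a known state orthogonal to the family, and let $\widehat R_x$ be the reflection through $(\ket{\perp}+\ket{\psi_x})/\sqrt2$. This reflection exchanges $\ket{\perp}$ and $\ket{\psi_x}$, so it supplies both copies and $R_x$. Conversely, it can be implemented with $O(1)$ controlled uses of any unitary that prepares $\ket{\psi_x}$ and of its inverse.

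\begin{theorem}[Upper bound for transitive families]\label{thm:transitive}
Suppose a permutation group acts transitively on $X$ and preserves inner products. Let $\delta_1\leq\dots\leq\delta_r$ list the distance $\|\psi_x-\psi_y\|$ once for each orbit of ordered pairs $x\neq y$. Then $x$ can be identified using $O(\sum_{i=1}^r1/\delta_i)$ controlled applications of $\widehat R_x$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:witness} with $t=0$ to the states $(\ket{\perp}+\ket{\psi_x})/\sqrt2$. Let $\Gamma$ be a witness for this family; it is Hermitian with zero diagonal. We show that $\|\Gamma\|\leq4\sum_i1/\delta_i$. The symbols $V$ and $\Phi$ still refer to the original family. For any $X\times X$ matrix $Y$, let $K(Y)=YV-VY$. Its $(x,y)$ block is $Y(x,y)(\ket{\psi_y}-\ket{\psi_x})$.

The new Gram matrix is $(J+G)/2$. For it, the first claim of Lemma~\ref{lem:variance} reads
\[
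\tfrac12\bigl(\Phi(\Gamma^2)-\Phi(\Gamma)^2\bigr)+\tfrac14\bigl(\Gamma-\Phi(\Gamma)\bigr)^2\preceq\Id .
\]
Both terms are positive semidefinite, and $K(\Gamma)^*K(\Gamma)=\Phi(\Gamma^2)-\Phi(\Gamma)^2+(\Gamma-\Phi(\Gamma))^2$. Hence $\|K(\Gamma)\|\leq2$. From now on we use only this bound and the fact that $\Gamma$ is Hermitian with zero diagonal.

We first make $\Gamma$ invariant, as in the automorphism principle of~\cite{HLS07}. For a group element $\sigma$, let $\Gamma^\sigma(x,y)=\Gamma(\sigma x,\sigma y)$. The formula for $K(\Gamma)^*K(\Gamma)$ shows that $\|K(\Gamma^\sigma)\|\leq2$. Choose a unit vector $v$ with $|v^*\Gamma v|=\|\Gamma\|$, and define a unit vector $w$ by $w(x)^2=\Exp_\sigma|v(\sigma x)|^2$ and $w\geq0$. Let $D_\sigma$ be diagonal with entries $v(\sigma x)/w(x)$, read as 0 when $w(x)=0$. The matrix $\Gamma'=\Exp_\sigma[D_\sigma^*\Gamma^\sigma D_\sigma]$ is invariant and Hermitian, has zero diagonal, and satisfies $w^*\Gamma'w=v^*\Gamma v$. Moreover $K(\Gamma')=\Exp_\sigma[D_\sigma^*K(\Gamma^\sigma)D_\sigma]$ has norm at most~2, because $\Exp_\sigma[D_\sigma^*D_\sigma]\preceq\Id$. So we may replace $\Gamma$ by~$\Gamma'$.

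Let $g_1\geq g_2\geq\dots$ be the gaps between consecutive distinct eigenvalues of $\Gamma$, sorted by size. Since $\tr\Gamma=0$, we have $\|\Gamma\|\leq\sum_ig_i$. It remains to show that there are at most $r$ gaps and that $g_i\leq4/\delta_i$.

Cut the spectrum at its $i$ largest gaps. This gives invariant spectral projectors $\Pi_0,\dots,\Pi_i$. Let $Q_{ab}=\|\Pi_aV\Pi_b\|_{\mathrm F}^2$, where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. Row $b$ and column $b$ of $Q$ both sum to $\tr\Pi_b$. If $u$ is a unit eigenvector of $\Gamma$ with eigenvalue $\gamma$ in the range of $\Pi_b$, then $\|(\Gamma-\gamma)Vu\|=\|K(\Gamma)u\|\leq2$. Hence $\|(\Id-\Pi_b)Vu\|\leq2/g_i$. Summing over an orthonormal basis of such $u$ gives
\[
\sum_{a\neq b}Q_{ba}=\sum_{a\neq b}Q_{ab}\leq\frac{4\tr\Pi_b}{g_i^2}\qquad\text{for each }b .
\]
So for any complex $c_0,\dots,c_i$, the matrix $Y=\sum_ac_a\Pi_a$ satisfies
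\begin{equation}\label{eq:rayleigh}
\sum_{x,y}|Y(x,y)|^2\,\|\psi_x-\psi_y\|^2=\|K(Y)\|_{\mathrm F}^2=\sum_{a,b}Q_{ab}|c_a-c_b|^2\leq\frac{16}{g_i^2}\|Y\|_{\mathrm F}^2 .
\end{equation}
These matrices $Y$ form a space of dimension $i+1$. They are constant on the diagonal and on each of the $r$ other orbits, so $i\leq r$. Some nonzero $Y$ in this space vanishes on the diagonal and on the first $i-1$ orbits. For this $Y$, the left side of Eq.~\eqref{eq:rayleigh} is at least $\delta_i^2\|Y\|_{\mathrm F}^2$. Thus $g_i\leq4/\delta_i$.
\end{proof}

For subset states, the symmetric group has one orbit for each $i\in[m]$, with $\delta_i=\sqrt{2i/k}$. The theorem gives $O(\sqrt{km})$. This is optimal: after restricting to a universe of size at most $2k$, one can implement $\widehat R_x$ with $O(1)$ membership queries, and the lower bounds of~\cite[Section~4]{ABC20} allow such queries.

\section{Exact learning and query complexity}\label{sec:applications}

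Theorem~\ref{thm:upper} extends the quantum coupon collector to arbitrary set systems. If distinct members of a family of $k$-element sets always intersect in a number of elements belonging to a set $I$, then $O\bigl(\sum_{\ell\in I}k/(k-\ell)\bigr)$ copies of $\ket{S}$ identify $S$. As another example, represent each $n$-qubit stabilizer state by the output of a circuit of Hadamard, phase, and CNOT gates. The inner product of two different such states is $0$ or $2^{-j/2}e^{i\pi l/4}$ with $j\in[n]$ and $l\in[8]$; see, for example,~\cite{BG16}. Thus $H=O(n)$, which recovers the optimal sample complexity~\cite{Mon17} although there are $2^{\Theta(n^2)}$ states.

The theorems also apply to strings over any finite alphabet $\Sigma$. A string $x\in\Sigma^n$ can be viewed as a concept on the domain $[n]$, whose uniform quantum example is $\ket{\psi_x}=\frac{1}{\sqrt n}\sum_i\ket{i,x_i}$.

\begin{corollary}\label{cor:query}
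Let $f$ be a function on $X\subseteq\Sigma^n$, and let $d_1<\dots<d_s$ be the Hamming distances that occur between inputs with different values of $f$.
\begin{enumerate}
\item $f(x)$ can be found from $O(\sum_in/d_i)$ uniform quantum examples, and hence with that many nonadaptive quantum queries.
\item The bounded-error quantum query complexity of $f$ is $O(\sum_i\sqrt{i\,n/d_i})$.
\item If a group acts transitively on $X$ and preserves Hamming distance, then $x$ can be identified with $O(\sum\sqrt{n/d})$ queries. The sum has one term for each orbit of ordered pairs $x\neq y$, and $d$ is the distance on that orbit.
\end{enumerate}
\end{corollary}

\begin{proof}
Strings at Hamming distance $d$ give states with inner product $1-d/n$. A copy of $\ket{\psi_x}$ costs one query, and controlled $R_x$ and $\widehat R_x$ cost $O(1)$ queries. Apply Theorems~\ref{thm:upper}, \ref{thm:refl}, and~\ref{thm:transitive}.
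\end{proof}

The worst-case complexity of oracle identification is known as a function of $n$ and $|X|$~\cite{Kot14}, whereas Corollary~\ref{cor:query} does not involve $|X|$. For example, a codeword of any code with a bounded number of distances, linear or not, can be identified with $O(\sqrt{n/d_1})$ queries. Grover search ($s=1$, $d_1=2$) and the Bernstein--Vazirani problem ($s=1$, $d_1=n/2$) are the two ends of this statement.

The Bernstein--Vazirani problem also shows why purity matters. There $H=2$, but a classical learner needs $\Omega(\log n)$ examples. So the set of pairwise distances cannot bound the sample complexity of distributions or of mixed states. Nor can nearby inner products be counted as one. For subspace states over a large field they are all close to~0, and yet $\Omega(s)$ copies are needed by Theorem~\ref{thm:lower}.

Without symmetry, our bound for reflections can exceed the sum $\sum_i1/\sqrt{\mu_i}$ suggested by the coupon collector by a factor of up to $\sqrt s$. We leave open whether $O(\sum_i1/\sqrt{\mu_i})$ copies and reflections suffice for every family with real inner products.

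\end{document}
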